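# Pairwise-Optimal Territory Exchange on Occupancy Grids: A Near-Quadratic Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gossip coverage algorithm of Durham, Carli and Bullo, two neighboring robots divide the union of their territories by solving a 2-median problem. Their implementation takes $O(n^3)$ time on a union of $n$ vertices. We give a deterministic $O(n^2\log^2 n)$ algorithm for all planar graphs with unit edge lengths. We then construct occupancy grids, with $n$ free cells and uniform weights, on which an optimal exchange finds the farthest pair between two sets of binary vectors. Under the Orthogonal Vectors hypothesis, no $O(n^{2-\varepsilon})$ algorithm can therefore perform the exchange exactly, or even test whether a two-robot partition is pairwise-optimal. Since a Lloyd-type exchange takes subquadratic time on these grids, the hypothesis separates the costs of the two rules by a polynomial factor.

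## I. Introduction

Robots that share a building can divide it without a coordinator: whenever two neighbors meet, they pool their territories and split them again. Durham, Carli and Bullo [1] proposed making each split optimal for the pair, and showed that this avoids many poor equilibria of Lloyd-type methods. The price is computation. Each meeting solves a 2-median problem, which [1] does in $O(n^3)$ time by trying all pairs among the $n$ pooled vertices. That paper offers random sampling as a cheaper substitute. It also suggests that gossip algorithms have little computational reason to keep Lloyd's centering and partitioning steps apart.

This paper asks how fast an optimal exchange can be made in the setting simulated in [1], namely occupancy grids with obstacles. Under the Orthogonal Vectors hypothesis, the best exponent is exactly two.

The journal version [2] makes the search over pairs interruptible but still exhaustive. The 2-median can be found in $O(n\log n)$ time on trees [3] and in $O(n^{3/2})$ time on uniform meshes without obstacles [4]. On general graphs, all pairs can be evaluated through $\ell_1$ distances between rows of the distance matrix. This takes about $n^{(3+\omega)/2}$ time [5], where $\omega\ge2$ is the matrix multiplication exponent. On planar graphs, Voronoi diagrams give subquadratic algorithms for one center [6], [7]. Conditional lower bounds for planar graphs are known for dynamic distances [8] and for the closest pair among given vertex sets [9]. We know of no earlier near-quadratic algorithm or superlinear lower bound for the planar 2-median.

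We make three contributions. First, we evaluate all pairs of positions in $O(n^2\log^2n)$ time on planar graphs with unit edge lengths. Second, we reduce the minimum inner product problem to a single exchange on an occupancy grid with uniform weights. Third, we extend the resulting conditional lower bound to recognizing a pairwise-optimal partition.

The algorithm borrows the representation of bisectors as persistent lists from [7], and the computation of a region's weight from its boundary from [6], [10]. Its recursion resembles that of fast discrete Radon transforms [11]. The new ingredient is a logarithmic-time rule for moving a site across an edge. In the lower bound, parallel paths between heavy vertices also appear in [9], and one step adapts Hakimi's concavity argument [12].

Section II states the problem, and Section III recalls the two exchange rules. Sections IV and V present the algorithm and the hard environments, with proofs in Sections VI and VII. Section VIII discusses scalability, and Section IX concludes.

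We write $x_+=\max\{x,0\}$ and $\phi(R)=\sum_{h\in R}\phi(h)$. Logarithms are binary.

## II. Problem formulation

Let $G=(Q,E)$ be the connected graph induced by the union of two territories. It has $n\geq2$ vertices, unit edge lengths and distance $d$. The vertices carry nonnegative integer weights $\phi$ of $O(\log n)$ bits, and running times refer to the word RAM. An *occupancy grid* is a connected induced subgraph of $\mathbb Z^2$, given by the list of its vertices.

The cost of covering $Q$ from positions $a$ and $b$ is
$$\mathcal D(a,b)=\sum_{h\in Q}\phi(h)\min\{d(a,h),d(b,h)\}.$$
The cost of a connected region is the least weighted sum of distances, measured inside the region, from one of its vertices. A minimizing vertex is a *centroid*.

**Definition II.1 (Pairwise-optimal partition [1]).** A partition of $Q$ into two connected regions is *pairwise-optimal* if their costs sum to $\min\mathcal D$.

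Our lower bound uses the following assumption, in the moderate-dimension form of [13].

**Hypothesis II.2 (Orthogonal Vectors).** For no $\varepsilon>0$ can a randomized algorithm with error probability at most $1/3$ decide in time $M^{2-\varepsilon}\operatorname{poly}(w)$ whether two lists of $M$ vectors in $\{0,1\}^w$ contain an orthogonal pair, one vector from each list.

Related assumptions have recently fallen. The 3SUM and APSP hypotheses are refuted in [14], and [15] announces a refutation of the Exponential Time Hypothesis. We use none of these, nor the Strong Exponential Time Hypothesis. We know of no refutation of Hypothesis II.2, and the reduction itself is unconditional.

## III. Lloyd-type and pairwise-optimal exchanges

In the *Lloyd-type exchange* reviewed in [1], the robots compute the centroids of their current regions and give each vertex to the nearer centroid. Cabello [6, Theorem 1] computes the sum of distances from every vertex of a planar graph in $O(n^{11/6}\operatorname{polylog}n)$ expected time. For $\phi\equiv1$, this bounds the time of a Lloyd-type exchange.

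In the *pairwise-optimal exchange*, the robots find a pair minimizing $\mathcal D$ and give each vertex to its nearer member, breaking ties in favor of the first. They adopt this partition if it lowers their cost. Either way, they leave with a pairwise-optimal partition of $Q$.

## IV. Near-quadratic exchange algorithm

Assume for now that $G$ is bipartite and embedded in the plane. For an integer offset $\Delta$, define
$$R(a,b,\Delta)=\{h: d(a,h)-d(b,h)\le\Delta\},$$
$$S(a,b,\Delta)=\sum_h\phi(h)\big(\Delta-d(a,h)+d(b,h)\big)_+ .$$
Then
$$\mathcal D(a,b)=\sum_h\phi(h)d(b,h)-S(a,b,0).\tag{1}$$

By the triangle inequality, $R(a,b,\Delta)$ contains every shortest path from any of its vertices to $a$. If nonempty, it thus induces a subtree of every shortest-path tree rooted at $a$. Its complement is $R(b,a,-\Delta-1)$, which is either empty or connected and containing $b$.

A *dart* is a directed edge, and $\bar e$ is the reverse of the dart $e$. Let $\partial R$ be the set of darts leaving $R$. For the regions above, $\partial R$ is empty or is crossed by a simple cycle of the dual graph. We list it in the order of that cycle, with $R$ on the right.

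**Definition IV.1 (Table).** The *table of radius $\rho$* for $(a,b)$ consists of the lists $\partial R(a,b,\Delta)$ for $-\rho-1\le\Delta\le\rho$ and the numbers $S(a,b,\Delta)$ for $|\Delta|\le\rho$.

**Proposition IV.2 (Moving a site).** After $O(n^2)$ preprocessing, a table of radius $\rho\ge1$ for $(a,b)$ yields a table of radius $\rho-1$ for $(a',b)$ in $O(\rho\log n)$ time, for any neighbor $a'$ of $a$. The original table is preserved. The same holds for moving $b$.

Fix a walk $v_0,\dots,v_{\Lambda-1}$ that visits every vertex, where $\Lambda<4n$ is a power of two. One is obtained by extending a traversal of a spanning tree.

---

**All-Pairs Coverage Algorithm**

Call $\mathrm{Visit}(0,0,\Lambda)$ with the table for $(v_0,v_0)$. In this table all lists are empty and $S(v_0,v_0,\Delta)=\Delta_+\phi(Q)$.

$\mathrm{Visit}(i,j,\ell)$ receives the table of radius $2\ell$ for $(v_i,v_j)$ and does the following.

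1. If $\ell=1$, record $\mathcal D(v_i,v_j)$ using (1) and return.
2. For each $(i',j')\in\{i,i+\ell/2\}\times\{j,j+\ell/2\}$:
   - move the sites along the walk to $(v_{i'},v_{j'})$, using at most $\ell$ moves;
   - truncate the resulting table to radius $\ell$ and call $\mathrm{Visit}(i',j',\ell/2)$.

---

**Theorem IV.3 (Upper bound).** On a connected planar graph with $n$ vertices and unit edge lengths, all values $\mathcal D(a,b)$ can be computed deterministically in $O(n^2\log^2n)$ time and $O(n^2)$ memory. The same bounds hold for a pairwise-optimal exchange.

## V. Environments that are hard to divide

From now on $\phi\equiv1$. We are given vectors $\xi^1,\dots,\xi^{M-1}$ and $\eta^1,\dots,\eta^{M-1}$ in $\{-1,1\}^w$. We assume that $M$ is a power of two exceeding an absolute constant, that $w\le M^{1/4}$, and that $w\equiv1\pmod3$.

Suppose two robots are at distances $x$ and $y$ from the opposite ends of a long corridor. The cost of the corridor is then an affine function of $x$ and $y$, minus $(x-y)^2/4$. Parallel corridors therefore compute a squared Euclidean distance. We will give each candidate position its own vector of distances to the corridor ends, using few cells, and cancel all other contributions to the cost.

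Set
$$\kappa=4w+1,\quad k=2\kappa,\quad s=\tfrac{8w+1}{3},\quad B=8k,\quad P=kB,\quad m=BM,\quad H=PM.$$
The integer $s$ is chosen so that
$$\sum_{z=1}^{4w}z(z-s)=0.\tag{2}$$
The environment has two halves. We describe the first, built from the vectors $\xi^i$ with index offset $t_0=\kappa$.

**Encoding.** For $1\le i<M$, define $\alpha^i=(\alpha^i_0,\dots,\alpha^i_k)$ by
$$(\alpha^i_{t_0+4c-3},\ \alpha^i_{t_0+4c-2},\ \alpha^i_{t_0+4c-1})=2\xi^i_c\,(1,-2,1),\qquad c=1,\dots,w,$$
with all other entries zero. Let $\alpha^0=\alpha^M=0$, and for $r=1,\dots,k$ put
$$\pi_r(i)=Bi+\alpha^i_{r-1}-\alpha^i_r.$$
The increments $\pi_r(i)-\pi_r(i-1)$ are even and lie in $[B-12,B+12]$. Also $\sum_r\pi_r(i)=Pi$.

**Columns.** A column is a vertical path from height $0$ to height $H$. For bookkeeping, each of its edges carries a token with a color in $\{1,\dots,k\}$, and the tokens are grouped into single-colored *blocks*. A *run* consists of $k$ consecutive blocks with colors $1,\dots,k$ from bottom to top.

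The first column has abscissa $2$ and consists of $M$ runs. In run $i$, the block of color $r$ has $\pi_r(i)-\pi_r(i-1)$ tokens. Thus each color has $m$ tokens in all.

Further columns sort these tokens in rounds $\ell=1,\dots,\log M$. Round $\ell$ pairs consecutive runs and merges each pair by $k(k-1)/2$ swaps of adjacent blocks. Each swap moves a block of the upper run below a block of the lower run that has a larger color. For example, with three colors listed from bottom to top,
$$1\,2\,3\,1'2'3'\ \to\ 1\,2\,1'3\,2'3'\ \to\ 1\,1'2\,3\,2'3'\ \to\ 1\,1'2\,2'3\,3'.$$
All pairs swap simultaneously, and each such step produces a new column. A final column in the round keeps the token order and fuses each two adjacent blocks of equal color. Every column of round $\ell$ lies $2^\ell$ units to the right of its predecessor.

Let $C$ be the number of columns and $X^*$ the abscissa of the last one. The block boundaries of the last column are the *terminals* $\tau_t=(X^*,tm)$, for $t=0,\dots,k$.

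**Rungs and spine.** Join consecutive columns by a horizontal path, called a *rung*, at every height that is a block boundary in both and has the same set of tokens below it in both. The *spine* is the vertical path from $(0,P)$ to $(0,H-P)$. Its *sites* are $a_i=(0,iP)$, for $1\le i<M$, and each site is joined to the first column by a rung. The *sorter* consists of all column and rung vertices outside the spine.

**Teeth and rooms.** *Right teeth* are horizontal pendant paths that leave the last column to the right, at even heights not divisible by $m$. *Left teeth* are horizontal pendant paths that leave the sites to the left.

A *room* is attached to $a_1$. It consists of the vertex $(0,P-1)$ and a solid $A\times A$ square with upper right corner $(0,P-2)$. A vertically reflected room is attached to $a_{M-1}$. Each room has $W=A^2+1$ vertices.

**Corridors.** Build the second half in the same way from the vectors $\eta^j$, with $t_0=\kappa-s$. Call its encodings $\beta^j$, its sites $b_j$ and its terminals $\tau'_t$. Reflect it from left to right, raise it by $sm$, and place its last column at abscissa $X^*+L$. For $z=1,\dots,4w$, join $\tau_{\kappa+z}$ to $\tau'_{\kappa-s+z}$ by a horizontal *corridor* of length $L$.

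**Proposition V.1 (Reduction).** The tooth lengths, $L$ and $A$ can be chosen so that the environment is an occupancy grid with $n=O(w^7M\log M)$ vertices, can be constructed in $O(n)$ time, and satisfies the following:

(i) $\mathcal D(a_i,b_j)=D_0+48\langle\xi^i,\eta^j\rangle$, with $D_0$ independent of $i$ and $j$;

(ii) every pair minimizing $\mathcal D$ has the form $\{a_i,b_j\}$.

This leads to our main lower bound.

**Theorem V.2 (Lower bound).** Assume Hypothesis II.2 and fix $\varepsilon>0$. On occupancy grids with $n$ free cells and $\phi\equiv1$, no randomized algorithm with error probability at most $1/3$ performs any of these tasks in $O(n^{2-\varepsilon})$ time:

(i) finding a pair that minimizes $\mathcal D$;

(ii) finding a pairwise-optimal partition for two robots;

(iii) deciding whether a given connected two-robot partition is pairwise-optimal.

## VI. Proofs for the algorithm

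We begin with some standard facts about a spanning tree $T$ of a plane graph. Follow the boundary of a thin neighborhood of $T$ clockwise. Record a tree dart when walking alongside it, and a non-tree dart when crossing its edge near its tail. This gives a cyclic order on all darts, called the *tour* of $T$. Intervals of darts refer to this order.

- **(T1)** If $e$ is a tree dart, the darts whose tails lie in the component of $T-e$ containing the head of $e$ form the interval $(e,\bar e]$.
- **(T2)** If $e$ is not a tree dart, let $\Gamma$ be the cycle in $T+e$. Apart from darts of $\Gamma$, the darts in $(e,\bar e)$ lie on one side of $\Gamma$ and those in $(\bar e,e)$ lie on the other. Indeed, the boundary curve crosses $\Gamma$ only at $e$ and $\bar e$.
- **(T3)** If $R$ induces a subtree of $T$ and $Q\setminus R$ is connected, the tour orders $\partial R$ as the dual cycle does. To see this, contract the subtree and a spanning tree of the complement. Both orders become the rotation of $\partial R$ around the contracted subtree.

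Now fix adjacent vertices $a,a'$. Since $G$ is bipartite, $Q$ splits into
$$Z=\{h:d(a',h)=d(a,h)+1\},\qquad Z'=\{h:d(a',h)=d(a,h)-1\}.$$
Join shortest-path trees of $Z$ from $a$ and of $Z'$ from $a'$ by the edge $aa'$. The resulting tree $T$ is a shortest-path tree from both $a$ and $a'$. By (T3), its tour orders all the lists $\partial R(a,b,\Delta)$ and $\partial R(a',b,\Delta)$.

Write $\partial Z=\{e_0,\dots,e_q\}$, where $e_0=(a,a')$. By (T1) and (T3), we may number these darts so that the tour meets them and their reverses in the order
$$e_1,\dots,e_q,\ e_0,\ \bar e_q,\dots,\bar e_1,\ \bar e_0 .$$
If $e_i=(z,z')$, the definitions of $Z$ and $Z'$ give
$$[d(a,z')-d(a,z)]+[d(a',z)-d(a',z')]=2,$$
so both brackets equal one. Consequently, for every $b$ and $\Delta$,
$$z'\in R(a,b,\Delta)\Rightarrow z\in R(a,b,\Delta),\qquad z\in R(a',b,\Delta)\Rightarrow z'\in R(a',b,\Delta).\tag{3}$$

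Let $J(R)$ be the set of indices $i$ for which both ends of $e_i$ lie in $R$. Fix $b$ and a dart $f$ with tail $b$. The intervals $(e_i,\bar e_i)$, $i\ge1$, are nested, so those containing $f$ have indices $1,\dots,q_1$ for some $q_1\geq0$.

**Lemma VI.1.** Let $R$ be $R(a,b,\Delta)$ or $R(a',b,\Delta)$, and let $i\in J(R)$ with $i\ge1$. If $i\le q_1$, every dart in $[\bar e_i,e_i]$ has both ends in $R$. If $i>q_1$, the same holds for $[e_i,\bar e_i]$. In particular,
$$J(R)\setminus\{0\}=\{1,\dots,\lambda(R)\}\cup\{\mu(R),\dots,q\}$$
for some $0\le\lambda(R)\le q_1<\mu(R)\le q+1$.

*Proof.* The case $R=Q$ is trivial. Otherwise $Q\setminus R$ is connected and contains $b$. Since $R$ induces a subtree of $T$, it contains the cycle in $T+e_i$. Hence $Q\setminus R$ lies strictly on the side of this cycle that contains $b$, and so does the dart $f$. By (T2), every dart in the interval not containing $f$ lies on the cycle or on its other side. Its ends are therefore in $R$. The last statement follows because $[\bar e_i,e_i]$ contains $e_1,\dots,e_i$, while $[e_i,\bar e_i]$ contains $e_i,\dots,e_q$. ∎

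**Lemma VI.2.** Let $R^\pm=R(a,b,\Delta\pm1)$ and $R'=R(a',b,\Delta)$. Then $\partial R'$ consists of

1. the darts of $\partial R^-$ with tail in $Z$, except the darts $e_i$ with $i\in J(R')$;
2. the darts of $\partial R^+$ with tail in $Z'$;
3. the darts $\bar e_i$ with $i\in J(R^+)\setminus J(R')$.

*Proof.* We have $R'\cap Z=R^-\cap Z$ and $R'\cap Z'=R^+\cap Z'$. This settles all darts with both ends in $Z$ or both ends in $Z'$.

Consider $e_i=(z,z')$. By (3), it never leaves $R'$. If it leaves $R^-$, then $z\in R'$, so $i\in J(R')$ and item 1 excludes it. By (3) again, $\bar e_i$ never leaves $R^+$. It leaves $R'$ exactly when $z'\in R^+$ and $z\notin R'$, which is the condition in item 3. ∎

*Proof of Proposition IV.2.* Precompute all distances and the sums $\sum_h\phi(h)d(v,h)$. For every edge, precompute the positions of all darts in its tour, together with the lists $\partial Z$ and $\partial Z'$. This takes $O(n^2)$ time.

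Also route $\phi(h)$ units of flow from each vertex $h$ to a fixed vertex $o$ along a spanning tree. If $\chi(e)$ is the net flow on $e$, then for every $U\subseteq Q$,
$$\phi(U)=\sum_{e\in\partial U}\chi(e)+\phi(Q)\mathbf 1_{\{o\in U\}}.\tag{4}$$

Store each list in a balanced search tree with path copying, reversal flags and subtree sums of $\chi$. Splitting, joining, reversing and summing over a range then take $O(\log n)$ time and preserve their inputs. Each list is cyclically sorted by the current tour. One search, split and join make it begin just after $\bar e_0$, and it can then be searched by tour position.

Binary search finds $q_1$. By Lemma VI.1, it also finds $\lambda$ and $\mu$ for any of our regions, since membership is read from the distance matrix.

We assemble $\partial R'$ using Lemma VI.2, treating $e_0$ and $\bar e_0$ individually. By (T1), restricting tails to $Z$ or $Z'$ takes one split.

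For item 1, delete the tour intervals $[e_1,e_{\lambda(R')}]$ and $[e_{\mu(R')},e_q]$, omitting either if its index range is empty. By Lemma VI.1 these intervals contain no dart of $\partial R'$, so only the intended darts are removed.

The darts of item 3 form at most two ranges of $\partial Z'$. By Lemma VI.1 applied to $R^+$, no dart of $\partial R^+$ falls within either range. Each can therefore be inserted whole into the list of item 2. Altogether $\partial R'$ takes $O(\log n)$ time.

Next, separating the sum over $Z$ from the sum over $Z'$ gives
$$S(a',b,\Delta)=S(a,b,\Delta-1)+\phi\big(R(a,b,\Delta-1)\cap Z'\big)+\phi\big(R(a,b,\Delta)\cap Z'\big).$$
For either region $R$ on the right, (3) shows that $\partial(R\cap Z')$ consists of the darts of $\partial R$ with tail in $Z'$ and the darts $\bar e_i$ with $i\in J(R)$. Thus (4) gives both weights in $O(\log n)$ time. Doing this for all $O(\rho)$ offsets produces the new table.

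To move $b$, exchange the roles of the sites. The list for $R(b,a,\Delta)$ is the reversal of that for $R(a,b,-\Delta-1)$, and
$$S(b,a,\Delta)=S(a,b,-\Delta)+\sum_h\phi(h)\big(\Delta+d(a,h)-d(b,h)\big).$$
So this exchange preserves the radius and takes $O(\rho\log n)$ time. ∎

*Proof of Theorem IV.3.* If the graph is not bipartite, subdivide every edge once and give the new vertices weight zero. This doubles $\mathcal D$ on the original pairs and leaves $O(n)$ vertices.

There are $(\Lambda/\ell)^2$ calls with parameter $\ell$. Each makes $O(\ell)$ moves on tables of radius $O(\ell)$. Every level of the recursion therefore takes $O(n^2\log n)$ time, and there are $O(\log n)$ levels.

The function $d(a,\cdot)-d(b,\cdot)$ changes by at most two along an edge. Hence a dart belongs to at most two lists of a table, and a table has size $O(n)$. Only $O(\log n)$ tables are needed at once, so with reference counting the memory is $O(n^2)$.

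Finally, choosing a minimizer, forming the new regions and computing the costs of the old ones take $O(n^2)$ time by breadth-first search. ∎

## VII. Proofs for the lower bound

We choose the parameters in this order: right teeth, $L$, left teeth, $A$. Below, "const" denotes a quantity independent of the sites occupied by the robots.

We first study one half in isolation. Let $X(h)$ be the abscissa of $h$. For $h$ on a column, let $K(h)$ be the set of tokens below $h$, and let $\pi_r(h)$ count those of color $r$. Rung vertices inherit these values from the ends of their rung, and spine vertices inherit them from the first column at the same height. Then $\pi(a_i)=\pi(i)$. Tokens of equal color never change order, so $\|\pi(h)-\pi(h')\|_1$ is the size of the symmetric difference of $K(h)$ and $K(h')$.

**Lemma VII.1 (Distances).** Let $a$ be a site. If $h$ is a block boundary or lies on a rung, then
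$$d(a,h)=X(h)+\|\pi(a)-\pi(h)\|_1.\tag{5}$$
Suppose instead that $h$ is interior to a block of color $r$ whose ends have $r$-coordinates $\sigma^-<\sigma^+$. Then (5) holds with its $r$-th summand replaced by
$$|\pi_r(a)-\sigma^-|+|\pi_r(a)-\sigma^+|-|\pi_r(a)-\sigma|,\qquad \sigma=\sigma^-+\sigma^+-\pi_r(h).\tag{6}$$

*Proof.* Along each edge of the spine and sorter, $(X,\pi)$ changes by one in $\ell_1$ norm. This gives the lower bound in (5).

Equality is clear on the first column and on the rungs leading to it. It also passes from the left end of any rung to the rest of that rung. We proceed by induction on the columns.

The only block boundaries left to consider are those without a rung to the left. Such a boundary $h$ separates two blocks that have just been swapped, and the outer ends of these blocks do have rungs to the left. In the first column, all tokens of the upper block precede all tokens of the lower block, and $K(a)$ is an initial segment of that column. So $K(a)$ either contains the upper block or avoids the lower block. Move from $h$ up through the upper block in the first case, and down through the lower block in the second. Each step reduces the symmetric difference with $K(a)$ by one, and we arrive at a rung. This proves (5).

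An interior vertex of a block is reached through one of the block's ends. Writing $p=\pi_r(a)$, its $r$-th summand is thus
$$\min\{|p-\sigma^-|+\pi_r(h)-\sigma^-,\ |p-\sigma^+|+\sigma^+-\pi_r(h)\}.$$
This function and (6) agree at $p=\sigma^-$. Both have successive slopes $-1,1,-1,1$, with breakpoints $\sigma^-,\sigma,\sigma^+$, so they are equal. ∎

In particular, since $\alpha_0^i=\alpha_k^i=0$,
$$d(a_i,\tau_t)=X^*+tm+(k-2t)Bi+2\alpha^i_t.\tag{7}$$

Let $n_1$ be the number of sorter vertices, and put $\Theta=n_1+C(m+1)$. These numbers do not depend on the vectors. There are $C=O(k^2\log M)$ columns, and round $\ell$ creates $O(k^3M/2^\ell)$ rungs of length $2^\ell$. Therefore
$$CH\le n_1\le\Theta=O(k^4M\log M).$$

**Lemma VII.2 (Cancellation).** The right teeth can be chosen with $\Theta$ vertices attached to each block of the last column, so that the sum of distances from $a_i$ to the spine, sorter and right teeth is
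$$\mathrm{const}-PB(C-k)(i^2-Mi).$$

*Proof.* Sum Lemma VII.1 over the sorter, and collect the terms that depend on $p=\pi_r(i)$. All block lengths are even, so the positive terms have the form $|p-\sigma|$ with $\sigma$ even.

Within one column, the negative terms in (6) use each $\sigma\in\{0,\dots,m\}$ exactly once, except for the ends of the blocks of color $r$, which are even. Adding and subtracting those missing terms gives
$$\sum_{\sigma\text{ even}}\nu_r(\sigma)|p-\sigma|-C\sum_{\sigma=0}^m|p-\sigma|,\tag{8}$$
with nonnegative integers $\nu_r(\sigma)$. Each sorter vertex contributes one term net, so $\sum_\sigma\nu_r(\sigma)=\Theta$ for every $r$. Since $2\le p\le m-2$ at every site, we may transfer $\nu_r(0)$ to $\nu_r(2)$ and $\nu_r(m)$ to $\nu_r(m-2)$. This changes (8) only by a constant.

For each even $\sigma\in[2,m-2]$, attach a tooth with $\nu_r(\sigma)$ vertices at height $rm-\sigma$. By (6), each of its vertices has distance from $a_i$ equal to
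$$\mathrm{const}-\sum_{r'<r}\pi_{r'}(i)+\sum_{r'>r}\pi_{r'}(i)-|\pi_r(i)-\sigma|.\tag{9}$$
The last terms cancel the first sum in (8). The linear terms, added over all teeth, total
$$\Theta\sum_r(2r-k-1)\pi_r(i)=2\Theta\sum_t\alpha^i_t=0.$$

Now $\sum_{\sigma=0}^m|p-\sigma|=p^2-mp+\mathrm{const}$. The differences $\alpha^i_{r-1}-\alpha^i_r$ have sum zero and sum of squares $80w$. The sorter and right teeth therefore contribute
$$\mathrm{const}-C\sum_r\big(\pi_r(i)^2-m\pi_r(i)\big)=\mathrm{const}-CPB(i^2-Mi).$$
The spine contributes $P^2(i^2-Mi)+\mathrm{const}$, and $P=kB$. ∎

Let $L$ be the least integer such that $L\ge2\Theta+2$ and $L\equiv1\pmod k$. Then $L$ is odd, $L\ge32H$ and $L>X^*+2H$.

The environment is an induced subgraph of $\mathbb Z^2$. Indeed, horizontal paths lie at even heights, vertical paths are at least two apart, and opposing teeth do not touch. Each room touches the rest only at its site.

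The corridors create no shortcuts within a half, because its terminals are within distance $H$ of one another. Every spine vertex is within $X^*+2H<L$ of every terminal of its own half. Thus, with one robot on each spine, every vertex of a half is strictly closer to the robot in that half.

**Lemma VII.3 (Costs of sites).** There are left teeth with $O(kL)$ vertices in total such that Proposition V.1(i) holds for every room size.

*Proof.* Put $x_z=d(a_i,\tau_{\kappa+z})$ and $y_z=d(b_j,\tau'_{\kappa-s+z})$. These numbers are even and less than $L$. The vertex $u$ steps into corridor $z$ costs $\min\{x_z+u,\ y_z+L-u\}$. There are no ties, and the number of interior vertices nearer to $a_i$ is
$$N_z=\tfrac12(L-1-x_z+y_z).\tag{10}$$
Summing the two arithmetic progressions, the interior of the corridor costs
$$\tfrac12(L-1)(x_z+y_z)+\tfrac14(L^2-1)-\tfrac14(x_z-y_z)^2.\tag{11}$$

By (7),
$$\tfrac12(x_z-y_z)=\Big[\tfrac{sm}2-Bzi+B(z-s)j\Big]+\big[\alpha^i_{\kappa+z}-\beta^j_{\kappa-s+z}\big].\tag{12}$$
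Regard both brackets as vectors indexed by $z$. The first is affine in $z$. It is orthogonal to the second, which consists of multiples of the pattern $(1,-2,1)$. By (2), the squared norm of the first bracket has no $ij$ term. The squared norm of the second is $48w-48\langle\xi^i,\eta^j\rangle$.

Sum (11) over $z$ and apply Lemma VII.2 to both halves. Apart from the left teeth and rooms, the cost is
$$\mathrm{const}-P(\gamma_1i^2+\gamma_1'i)-P(\gamma_2j^2+\gamma_2'j)+48\langle\xi^i,\eta^j\rangle .$$
The four coefficients are integers, because $P$ divides $B^2$, $mB$ and $(L-1)B$. Explicitly, $\gamma_1=B(C-k)+8\sum_zz^2$, and $\gamma_2$ is the same with $(z-s)^2$ in place of $z^2$. Both are nonnegative and $O(k^3\log M)$. Also $|\gamma_1'|,|\gamma_2'|=O(kL)$.

Attach a left tooth with $\gamma_1$ vertices to every site of the first half. These teeth contribute
$$\gamma_1P\sum_{i'=1}^{M-1}|i-i'|+\mathrm{const}=\gamma_1P(i^2-Mi)+\mathrm{const}.$$
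The remaining term is $-P(\gamma_1M+\gamma_1')i$. Cancel it by adding $|\gamma_1M+\gamma_1'|$ vertices to one tooth: the tooth at $a_1$ if $\gamma_1M+\gamma_1'\ge0$, and the tooth at $a_{M-1}$ otherwise. Treat the second half in the same way.

Finally, the two equal rooms of a half contribute a constant, since they hang from opposite ends of its spine. ∎

Let $n_0=O(kL)$ be the number of vertices outside the rooms. Choose the least $A$ such that
$$W=A^2+1\ge\max\{2Pn_0,\ 4n_0^2/L\}.$$
Then $W=O(k^7M\log M)$. Since $H=8k^2M$, $w\le M^{1/4}$ and $M$ is large, we have $A\le H/4$. The *core* of a half, meaning its spine and two rooms, thus has diameter at most $2H$.

**Lemma VII.4 (Optimal positions).** Every pair minimizing $\mathcal D$ consists of one site from each half.

*Proof.* We narrow down the positions in four steps.

*One robot is near each core.* We have
$$\mathcal D(a_1,b_1)\le 8WH+n_0^2\le WL/2.$$
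If both robots were farther than $L/4$ from some core, its rooms alone would cost more than $WL/2$. So an optimal pair has a member $u$ within $L/4$ of the first core and a member $u'$ within $L/4$ of the second. The cores are more than $L$ apart, and $2H\le L/16$. Hence $u\ne u'$, and each core is strictly closer to its own robot. It suffices to show that $u$ is a site, since the argument for $u'$ is the same.

*The robot is not in a room.* Otherwise move it to the site where that room is attached, at distance $\delta>0$. The $W$ vertices of this room lose at most $\delta$ each, and no other vertex loses. The $W$ vertices of the other room in this half, and all vertices of its spine, gain $\delta$ each. The cost decreases, which is a contradiction.

*The robot is on the spine.* Otherwise $u$ lies in the first half or in a corridor, and $X(u)\ne0$. We claim that some spine vertex $v$ satisfies
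$$d(u,v)\le3P|X(u)|.$$
This is immediate on the left teeth, the first column and the rungs leading to it.

If $u$ is on a column of round $\ell$, then $X(u)\ge2^\ell$. Walk down at most $2^\ell P$ steps to the bottom of the pair of runs being merged. By (5), that vertex is at distance $X(u)+2^{\ell-1}P$ from the site whose height is the middle of the pair. This proves the claim on all columns. Every remaining vertex lies on a horizontal path leading right from a column, and inherits the bound.

Graph distance is at least Manhattan distance, so
$$d(u,a_1)+d(u,a_{M-1})\ge d(v,a_1)+d(v,a_{M-1})+2|X(u)|.$$
Moving from $u$ to $v$ therefore saves at least $2W|X(u)|$ on the first two rooms. It loses nothing on the other two rooms, and at most $3Pn_0|X(u)|$ elsewhere. Since $W\ge2Pn_0$, the cost decreases.

*The robot is at a site.* Both robots are now known to be on their spines. Suppose that $u$ lies strictly between $a_i$ and $a_{i+1}$, at distance $\theta P$ from $a_i$. For a vertex $h$ outside this open segment, put $g=d(a_{i+1},h)-d(a_i,h)$. Then
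$$d(u,h)-(1-\theta)d(a_i,h)-\theta d(a_{i+1},h)=\min\{\theta(P-g),(1-\theta)(P+g)\}\ge0.$$
The map $t\mapsto\min\{t,d(u',h)\}$ is concave and nondecreasing. So the cost of $h$ is at least the corresponding average of its costs under $a_i$ and $a_{i+1}$.

For the $\Theta$ tooth vertices attached to block $\kappa$ of the last column, (9) gives $|g|\le2B+12k\le P/2$. These vertices are served from the first spine, and $\theta,1-\theta\ge1/P$. Each therefore exceeds its average by at least $1/2$. The vertices inside the open segment fall short of their averages by at most $P^2$ in total. Hence
$$\mathcal D(u,u')\ge(1-\theta)\mathcal D(a_i,u')+\theta\,\mathcal D(a_{i+1},u')+\Theta/2-P^2.$$
Since $\Theta\ge CPM>2P^2$ for large $M$, this contradicts optimality. ∎

*Proof of Proposition V.1.* Lemmas VII.3 and VII.4 give (i) and (ii). The number of vertices is $n_0+4W=O(w^7M\log M)$. The numbers $\nu_r(\sigma)$ are computed in $O(kn_1)$ time by scanning the sorter, and the remaining parameters are explicit. ∎

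*Proof of Theorem V.2.* Take an Orthogonal Vectors instance. Append $(1,0)$ to each vector of the first list and $(0,1)$ to each vector of the second. Add the special vectors $(0,\dots,0,1,1)$ and $(0,\dots,0,1,0)$ to the first and second lists, respectively. Every new pair has inner product one, and the old inner products are unchanged. So the special pair minimizes the inner product exactly when there is no orthogonal pair.

Replace each bit $x$ in the first list by $(2x-1,2x-1,1)$, and each bit $y$ in the second by $(2y-1,1,2y-1)$. These triples have inner product $4xy-1$. Append a final coordinate $1$, so that the dimension $w$ is $1$ modulo $3$. Repeat vectors until the assumptions on $M$ hold, which enlarges the lists by at most a factor polynomial in $w$.

The grid of Proposition V.1 then has $n=M\log M\cdot\operatorname{poly}(w)$ vertices. It remains to show that each of the three tasks decides whether the special pair minimizes the inner product.

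For task (i), this follows directly from Proposition V.1.

For task (ii), let $c_1,c_2$ be centroids of a pairwise-optimal partition. Its cost is at least $\mathcal D(c_1,c_2)$, with equality only if each vertex belongs to the region of a nearest centroid. Hence $\{c_1,c_2\}=\{a_i,b_j\}$ for a pair of minimum inner product, and the corridors are divided according to (10). By (12),
$$N_{4c-3}-2N_{4c-2}+N_{4c-1}=-12(\xi^i_c-\eta^j_c),\qquad c=1,\dots,w.\tag{13}$$
Counting corridor vertices in the region that contains the first spine thus reveals, in linear time, the minimum inner product
$$\langle\xi^i,\eta^j\rangle=w-\tfrac12\|\xi^i-\eta^j\|_2^2.$$

For task (iii), present the partition that assigns every vertex to the nearer of the two special sites. Its regions are connected. If the special pair minimizes the inner product, this partition is pairwise-optimal. Conversely, if it is pairwise-optimal, then (13) recovers from its corridors both the minimum inner product and that of the special pair. The two are therefore equal.

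An $O(n^{2-\varepsilon})$ algorithm for any of the tasks would consequently contradict Hypothesis II.2. ∎

## VIII. Scalability properties

Theorem IV.3 evaluates all candidate pairs in $O(\log^2n)$ amortized time per pair, within the memory bound of [1]. The sampling method of [1] spends linear time on each pair. For computing all values of $\mathcal D$, the new bound is unconditionally optimal up to logarithmic factors, because the output has quadratic size.

Theorem V.2 shows that, under Hypothesis II.2, asking only for the best pair does not lower the exponent. It applies to any method that halts with a pairwise-optimal partition, including methods that sample or spread the work over many meetings. Together with Section III, it gives a conditional polynomial gap between one Lloyd-type exchange and one pairwise-optimal exchange.

The lower bound concerns exact solutions. It also measures size by the number of free cells, as [1] does, and the bounding boxes of our environments are much larger than this. Neither theorem addresses how many meetings a larger team needs to converge.

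## IX. Conclusions

A pairwise-optimal exchange takes $O(n^2\log^2n)$ time on planar graphs with unit edge lengths. Under the Orthogonal Vectors hypothesis, the exponent two cannot be improved, even on occupancy grids with uniform weights and even for testing a proposed partition. Our algorithm relies on integer offsets, and we leave open whether near-quadratic time is possible on planar graphs with arbitrary edge lengths.

## References

[1] J. W. Durham, R. Carli, and F. Bullo, "Pairwise optimal discrete coverage control for gossiping robots," arXiv:1008.4941, 2010.

[2] J. W. Durham, R. Carli, P. Frasca, and F. Bullo, "Discrete partitioning and coverage control for gossiping robots," *IEEE Transactions on Robotics*, 2012. arXiv:1011.1939.

[3] B. Gavish and S. Sridhar, "Computing the 2-median on tree networks in $O(n\lg n)$ time," *Networks*, vol. 26, 1995.

[4] M. J. Golin and Y. Zhang, "The two-median problem on Manhattan meshes," *Networks*, vol. 49, no. 3, pp. 226–233, 2007.

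[5] P. Indyk, M. Lewenstein, O. Lipsky, and E. Porat, "Closest pair problems in very high dimensions," in *ICALP*, 2004.

[6] S. Cabello, "Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs," in *SODA*, 2017. arXiv:1702.07815.

[7] P. Gawrychowski, H. Kaplan, S. Mozes, M. Sharir, and O. Weimann, "Voronoi diagrams on planar graphs, and computing the diameter in deterministic $\tilde O(n^{5/3})$ time," in *SODA*, 2018. arXiv:1704.02793.

[8] A. Abboud and S. Dahlgaard, "Popular conjectures as a barrier for dynamic planar graph algorithms," in *FOCS*, 2016.

[9] A. Abboud, V. Cohen-Addad, and P. N. Klein, "New hardness results for planar graph problems in P and an algorithm for sparsest cut," in *STOC*, 2020. arXiv:2007.02377.

[10] J. K. Park and C. A. Phillips, "Finding minimum-quotient cuts in planar graphs," in *STOC*, 1993.

[11] M. L. Brady, "A fast discrete approximation algorithm for the Radon transform," *SIAM Journal on Computing*, vol. 27, 1998.

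[12] S. L. Hakimi, "Optimum distribution of switching centers in a communication network and some related graph theoretic problems," *Operations Research*, vol. 13, 1965.

[13] J. Gao, R. Impagliazzo, A. Kolokolova, and R. Williams, "Completeness for first-order properties on sparse structures with algorithmic applications," in *SODA*, 2017.

[14] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783, 2026.

[15] OpenAI, "The Exponential Time Hypothesis is false," preprint, github.com/openai/math, October 2026.
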